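# On the Optimal Convergence of Adam under Non-uniform Smoothness: Separability from RMSProp

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the scalar version of Adam, with zero stabilizer, under $(L_0,L_1)$-smoothness and affine noise variance. Wang et al. (2024) showed that, for sufficiently small $\varepsilon$, its average gradient norm falls below $\varepsilon$ after $\mathcal O((L_0+L_1)\sigma_0^3\sigma_1^2\Delta/\varepsilon^4)$ iterations. They asked whether the excess over the lower bound is inherent, and removed it only for the weaker criterion of the minimum gradient norm. We show that for the average, the answer depends on the momentum.

1. With $1-\beta_2=(1-\beta_1)^2$ and a suitable $\beta_1$, Adam needs only $\mathcal O((\sigma_1^2+\sigma_0^2/\varepsilon^2)(L_0\Delta/\varepsilon^2+L_1\Delta/\varepsilon))$ samples, at every nontrivial accuracy. This is optimal in all parameters. The batch size is $\lceil\sigma_1^2\rceil$, which is one under bounded variance.
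2. If $1-\beta_1$ exceeds a threshold of order $\varepsilon^2$, up to logarithms, Adam needs $\tilde\Omega(L_1\sigma_0^3\Delta/\varepsilon^4)$ iterations, for every learning rate, every initial conditioner and every $\beta_2\ge\beta_1$.

Thus the cubic dependence on the noise is real for RMSProp and for fixed momentum, and large momentum eliminates it.

## 1 Introduction

Adam (Kingma & Ba, 2015) is the default optimizer for much of deep learning. It combines the adaptive learning rate of RMSProp with momentum. Uniform smoothness cannot explain the value of either ingredient through worst-case rates, since tuned SGD is already optimal there (Arjevani et al., 2023). A more informative model is the $(L_0,L_1)$-smooth condition of Zhang et al. (2020), in which curvature may grow with the gradient.

Wang et al. (2024) used this model to separate Adam from SGD with momentum (SGDM). Let $\Delta$ bound the initial function value gap, and let $\sigma_0,\sigma_1$ be the additive and multiplicative noise levels. For fixed $\beta_1$, and $\varepsilon$ below an inverse polynomial of the problem parameters, they proved two stochastic upper bounds. Their Theorem 3 controls the *average* gradient norm, but is cubic in $\sigma_0$ and has $L_1$ and $\sigma_1$ in its leading term. Their Theorem 5 has the optimal leading term, but controls only the *minimum* gradient norm along the trajectory.

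The two criteria differ in substance. A bound on the average certifies a uniformly sampled iterate, whereas a bound on the minimum does not say which iterate is good. In addition, the minimax complexity under bounded variance is now known at all accuracies (Liang & Luo, 2026). It is attained by normalized SGD with batches of order $\sigma_0^2/\varepsilon^2$. To our knowledge, no existing analysis of Adam attains it.

**Contributions.**

- We prove an upper bound for Adam's average gradient norm that holds for every $\varepsilon>0$ and has no logarithmic factors (Theorem 1).
  - Under bounded variance, it is minimax optimal with one sample per iteration.
  - Under affine variance, its leading term is $L_0\sigma_0^2\Delta/\varepsilon^4$. With batch size $\lceil\sigma_1^2\rceil$, the whole bound is minimax optimal (Theorem 3).
- We prove that large momentum is necessary for this rate (Theorem 2). For fixed $\beta_1$, the term $L_1\sigma_0^3\Delta/\varepsilon^4$ of Wang et al. (2024) is unavoidable up to logarithms. This separates Adam from RMSProp.

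The following table compares the results when $\sigma_1=1$.

| Result | Criterion | $1-\beta_1$ | Accuracy | Iterations |
|---|---|---|---|---|
| Wang et al. (2024), Thm. 3 | average | fixed | small | $\mathcal O\big((L_0+L_1)\sigma_0^3\Delta/\varepsilon^4\big)$ |
| Wang et al. (2024), Thm. 5 | minimum | fixed | small | $\mathcal O(L_0\sigma_0^2\Delta/\varepsilon^4)$ |
| Theorem 1 | average | $\Theta\big(\varepsilon^2/(\sigma_0+\varepsilon)^2\big)$ | all nontrivial | $\mathcal O\big((L_0+L_1\varepsilon)(\sigma_0^2+\varepsilon^2)\Delta/\varepsilon^4\big)$ |
| Theorem 2 | average | above a $\tilde\Theta(\varepsilon^2)$ threshold | small | $\tilde\Omega(L_1\sigma_0^3\Delta/\varepsilon^4)$ |

## 2 Related Works

**Optimization under non-uniform smoothness.** Zhang et al. (2020) analyzed gradient clipping under the $(L_0,L_1)$-smooth condition. Lower bounds are known for gradient descent (Zhang et al., 2020; Crawshaw et al., 2022) and for variants of AdaGrad (Crawshaw & Liu, 2025). Liang & Luo (2026) proved a lower bound for all randomized algorithms and matched it with mini-batch normalized SGD. Cutkosky & Mehta (2020) showed that momentum can replace large batches in normalized SGD, and our scale for $1-\beta_1$ is the same as theirs.

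**Upper bounds for Adam.** The closest work is Wang et al. (2024), whose algorithm and assumptions we keep. It builds on the uniformly smooth analysis of Wang et al. (2023). Zhang et al. (2025) obtained $\mathcal O(\varepsilon^{-4})$ for coordinate-wise RMSProp and Adam, with constants that depend on the dimension and on a positive stabilizer. Li et al. (2023) and Hong & Lin (2024) gave high-probability bounds under light-tailed noise. Jin et al. (2026) assume only second moments; their bound in expectation requires curvature to grow sublinearly in the gradient. These works do not give the jointly optimal dependence on $L_0,L_1,\sigma_0$ and $\varepsilon$.

**Hard instances for Adam.** Reddi et al. (2018) observed that rare large gradients can bias Adam uphill. Jin et al. (2026) use a single spike followed by a long ramp to bound the dependence on the confidence level from below. Our lower bound uses both mechanisms. It also uses the exponential and linear pieces familiar from lower bounds for gradient descent, and noise orthogonal to the gradient as in Drori & Shamir (2020).

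## 3 Preliminary

**Notations.** The norm is Euclidean. The symbols $\mathcal O,\Omega,\Theta$ hide absolute constants in our theorems, and a tilde also hides logarithms. Let $\mathcal F_t$ be the history before the $t$-th oracle call. We write $\mathbb E_t=\mathbb E[\cdot\mid\mathcal F_t]$ and $G_t=\nabla f(w_t)$.

**Problem and Algorithm.** We minimize $f:\mathbb R^d\to\mathbb R$ with the version of Adam studied by Wang et al. (2024). It has a scalar conditioner, no bias correction and no stabilizer.

> **Algorithm 1 (Adam).** Input: $w_1$, $\eta>0$, $\nu_0>0$, $\beta_1\in[0,1)$, $\beta_2\in(0,1)$. Set $m_0=0$. For $t=1,\dots,T$, query a stochastic gradient $g_t$ at $w_t$ and set
> $$\nu_t=\beta_2\nu_{t-1}+(1-\beta_2)\|g_t\|^2,\qquad m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad w_{t+1}=w_t-\eta\frac{m_t}{\sqrt{\nu_t}}.$$

RMSProp is the case $\beta_1=0$. Our target is
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(w_t)\|\le\varepsilon. \tag{1}$$

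**Assumption 1 ($(L_0,L_1)$-smooth condition).** The function $f$ is differentiable and $f(w_1)-\inf f\le\Delta$. There are $L_0,L_1>0$ such that, whenever $\|w-w'\|\le1/L_1$,
$$\|\nabla f(w)-\nabla f(w')\|\le(L_0+L_1\|\nabla f(w)\|)\|w-w'\|.$$

**Assumption 2 (Affine noise variance).** We have $\mathbb E_tg_t=G_t$ and $\mathbb E_t\|g_t\|^2\le\sigma_0^2+\sigma_1^2\|G_t\|^2$, where $\sigma_0\ge0$ and $\sigma_1\ge1$.

Bounded variance is the case $\sigma_1=1$.

## 4 Separating the convergence rates of Adam and RMSProp

### 4.1 Analysis for large momentum

The analysis of the average in Wang et al. (2024) imposes two constraints. The correlation between $g_t$ and $\nu_t$ creates a bias, which calls for $1-\beta_2$ of order $\varepsilon^4$. Local smoothness calls for $\eta/\sqrt{1-\beta_2}=\mathcal O(1/L_1)$. Together they force a small learning rate. We keep the first constraint and use momentum to relax the second.

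**An upper bound for Adam.**

**Theorem 1 (Informal).** *Let Assumptions 1 and 2 hold, and let $\varepsilon>0$ be arbitrary. Put $\sigma=\sigma_0+\sigma_1\varepsilon$ and $\bar L=L_1+\sigma_1L_0/\sigma$. With $1-\beta_1=\Theta(\varepsilon^2/\sigma^2)$, $1-\beta_2=(1-\beta_1)^2$, $\nu_0=\sigma^2$ and a suitable $\eta$, Algorithm 1 satisfies (1) whenever*
$$T\ge\Theta\left(\frac{\sigma^2}{\varepsilon^2}\left(1+\frac{L_0\Delta}{\varepsilon^2}+\frac{\sigma_1^4\bar L\Delta}{\varepsilon}\right)\right). \tag{2}$$

*Proof.* Appendix B contains the precise statement and its proof. ∎

The hyperparameters depend on neither $T$ nor $\Delta$. Since $\bar L\le L_1+L_0/\varepsilon$, for $\sigma_1=\mathcal O(1)$ the bound is
$$\mathcal O\left(\Big(1+\frac{\sigma_0^2}{\varepsilon^2}\Big)\Big(1+\frac{L_0\Delta}{\varepsilon^2}+\frac{L_1\Delta}{\varepsilon}\Big)\right).$$
This includes the deterministic setting. For arbitrary $\sigma_1$, the bound (2) is $\mathcal O(L_0\sigma_0^2\Delta/\varepsilon^4)$ as soon as
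$$\varepsilon\le\min\Big\{\sqrt{L_0\Delta},\ \frac{L_0}{\sigma_1^4L_1},\ \frac{\sigma_0}{\sigma_1^5}\Big\}.$$
So the rate that Wang et al. (2024) obtained for the minimum holds for the average, on an explicit range of $\varepsilon$.

The proof has to overcome two difficulties.

- The usual stochastic analysis evaluates $f$ at a point extrapolated along the momentum. With our parameters, that point can be much farther than $1/L_1$ from $w_t$. We work instead with the kinetic energy $\|m_t\|^2/\sqrt{\nu_t}$, which Wang et al. (2024) used in the deterministic setting and Barakat & Bianchi (2021) used in continuous time.
- Friction dissipates this energy only at the small rate $1-\beta_1$, which does not absorb the $L_1$ error by itself. Our main observation is that growth of $\nu_t$ also dissipates energy. A large gradient forces such growth, and the two sources of dissipation together absorb the error (Lemma 5).

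### 4.2 Analysis for small momentum

**A lower bound for RMSProp and for Adam with small momentum.**

**Theorem 2 (Informal).** *Let $\sigma_1=1$, $L_1\Delta\ge\sigma_0$ and $\varepsilon\le\tilde{\mathcal O}(\min\{\sigma_0,L_0/L_1\})$. Take any $\eta$, any $\nu_0$ and any $\beta_1\le\beta_2$ with*
$$1-\beta_1\ge\tilde\Theta\left(\sqrt{\frac{L_1\Delta}{\sigma_0}}\cdot\frac{\varepsilon^2}{\sigma_0^2}\right).$$
*If Algorithm 1 satisfies (1) on all two-dimensional instances obeying Assumptions 1 and 2, then $T=\tilde\Omega(L_1\sigma_0^3\Delta/\varepsilon^4)$.*

*Proof.* Appendix C contains the precise statement and its proof. ∎

The proof shows that the two constraints described in Section 4.1 reflect actual failures. If $1-\beta_2$ is too large, biased noise drives the iterate up a hill. If the learning rate is too large, one noise spike carries it up an exponential cliff. In either case it then spends a long time descending a noisy slope.

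**Separating Adam and RMSProp.** In the regime of Theorem 2, the ratio between the two bounds is $\tilde\Omega(L_1\sigma_0/L_0)$. For example, let $L_1=\sigma_0=\Delta=1$ and $L_0=\varepsilon\log^4(1/\varepsilon)$. Adam with $1-\beta_1=\Theta(\varepsilon^2)$ needs $\tilde{\mathcal O}(\varepsilon^{-3})$ iterations. Every choice with $1-\beta_1\ge\varepsilon^2\log^8(1/\varepsilon)$, including RMSProp, needs $\tilde\Omega(\varepsilon^{-4})$. In this example the momentum threshold is sharp up to logarithms.

**Remark 1 (On the limitations).** Our results concern Algorithm 1 with constant hyperparameters. They do not cover coordinate-wise conditioners, and Theorem 2 does not cover a positive stabilizer or large batches. Theorem 2 is a worst-case statement: the hyperparameters may depend on all parameters of the class, and the hard instance may depend on the hyperparameters. It concerns the average, so it is consistent with Theorem 5 of Wang et al. (2024). We have not optimized the constants, the logarithmic exponents, or the powers of $\sigma_1$ in (2).

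## 5 Is Adam optimal in every problem parameter?

The benchmark is the following result, stated here for bounded variance.

**Proposition 1 (Liang & Luo, 2026, Lemma 4.4 and Theorem 4.5).** *There is an absolute constant $c_0>0$ with the following property. Let $\varepsilon\le c_0(\sqrt{L_0\Delta}+L_1\Delta)$ and $s\ge0$. For every randomized first-order algorithm, there are a function satisfying Assumption 1 and an unbiased oracle of variance at most $s^2$ such that, with probability at least $1/2$, the first*
$$\Omega\left(\Big(1+\frac{s^2}{\varepsilon^2}\Big)\Big(\frac{L_0\Delta}{\varepsilon^2}+\frac{L_1\Delta}{\varepsilon}\Big)\right)$$
*queries all have gradient norm at least $4\varepsilon$.*

For larger $\varepsilon$ the initial point is already $\mathcal O(\varepsilon)$-stationary, so this is the nontrivial range. On it, Theorem 1 is optimal when $\sigma_1=\mathcal O(1)$. A batch size independent of $\varepsilon$ extends optimality to all $\sigma_1$.

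**Theorem 3.** *Let $\varepsilon\le c_0(\sqrt{L_0\Delta}+L_1\Delta)$ and*
$$N^*=\Big(\sigma_1^2+\frac{\sigma_0^2}{\varepsilon^2}\Big)\Big(\frac{L_0\Delta}{\varepsilon^2}+\frac{L_1\Delta}{\varepsilon}\Big).$$
*Under Assumptions 1 and 2, Algorithm 1 with each $g_t$ averaged over $\lceil\sigma_1^2\rceil$ independent oracle calls achieves (1) with $\mathcal O(N^*)$ calls in total. In the worst case, every randomized first-order algorithm needs $\Omega(N^*)$ calls to reach a point of expected gradient norm at most $\varepsilon$.*

*Proof.* See Appendix D. ∎

## 6 Conclusion

Under non-uniform smoothness and affine variance, Adam attains the minimax sample complexity for the average gradient norm at every nontrivial accuracy. Without large momentum, it can be slower by a factor $\tilde\Omega(L_1\sigma_0/L_0)$. Wang et al. (2024) showed that Adam without its adaptive learning rate can fail to converge in expectation. Combined with their result, ours shows that both of Adam's ingredients are needed in this model.

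## References

- Arjevani, Y., Carmon, Y., Duchi, J., Foster, D., Srebro, N., Woodworth, B. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.
- Barakat, A., Bianchi, P. Convergence and dynamical behavior of the Adam algorithm for nonconvex stochastic optimization. *SIAM Journal on Optimization*, 2021.
- Crawshaw, M., Liu, M. Complexity lower bounds of adaptive gradient algorithms for non-convex stochastic optimization under relaxed smoothness. arXiv:2505.04599, 2025.
- Crawshaw, M., Liu, M., Orabona, F., Zhang, W., Zhuang, Z. Robustness to unbounded smoothness of generalized SignSGD. *NeurIPS*, 2022.
- Cutkosky, A., Mehta, H. Momentum improves normalized SGD. *ICML*, 2020.
- Défossez, A., Bottou, L., Bach, F., Usunier, N. A simple convergence proof of Adam and Adagrad. *TMLR*, 2022.
- Drori, Y., Shamir, O. The complexity of finding stationary points with stochastic gradient descent. *ICML*, 2020.
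- Hong, Y., Lin, J. On convergence of Adam for stochastic optimization under relaxed assumptions. arXiv:2402.03982, 2024.
- Jin, R., Cheng, D., Chen, L., Luo, J., Zhou, H., Zhang, Y. Adam under generalized smoothness with second-moment-type stochastic gradients. arXiv:2609.37787, 2026.
- Kingma, D., Ba, J. Adam: A method for stochastic optimization. *ICLR*, 2015.
- Li, H., Rakhlin, A., Jadbabaie, A. Convergence of Adam under relaxed assumptions. *NeurIPS*, 2023.
- Liang, Y., Luo, L. On the complexity of finding stationary points in stochastic $(L_0,L_1)$-smooth nonconvex optimization. arXiv:2610.21692, 2026.
- Reddi, S., Kale, S., Kumar, S. On the convergence of Adam and beyond. *ICLR*, 2018.
- Wang, B., Fu, J., Zhang, H., Zheng, N., Chen, W. Closing the gap between the upper bound and the lower bound of Adam's iteration complexity. *NeurIPS*, 2023.
- Wang, B., Zhang, H., Meng, Q., Sun, R., Ma, Z.-M., Chen, W. On the convergence of Adam under non-uniform smoothness: Separability from SGDM and beyond. arXiv preprint, March 2024.
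- Zhang, J., He, T., Sra, S., Jadbabaie, A. Why gradient clipping accelerates training: A theoretical justification for adaptivity. *ICLR*, 2020.
- Zhang, Q., Zhou, Y., Zou, S. Convergence guarantees for RMSProp and Adam in generalized-smooth non-convex optimization with affine noise variance. *TMLR*, 2025.

## A Auxiliary Lemmas

Throughout the appendices,
$$a=1-\beta_1,\quad b=1-\beta_2,\quad s_t=\sqrt{\nu_t},\quad d_t=\frac{m_t}{s_t},\quad\rho_t=\|d_t\|,\quad\mathbb S[X_t]=\mathbb E\sum_{t=1}^TX_t.$$
Integrating Assumption 1 along a segment gives, for $\|w'-w\|\le1/L_1$,
$$|f(w')-f(w)-\langle\nabla f(w),w'-w\rangle|\le\tfrac12(L_0+L_1\|\nabla f(w)\|)\|w'-w\|^2. \tag{3}$$

**Lemma 1.** *If $\beta_1\le\beta_2$, then $\rho_t^2\le a/b$. Moreover, for any nonnegative $z_1,\dots,z_n$,*
$$\sum_{t=1}^n\frac a{s_t}\sum_{j\le t}\beta_1^{t-j}z_j\le2\sum_{j=1}^n\frac{z_j}{s_j}. \tag{4}$$

*Proof.* By convexity,
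$$\|m_t\|^2\le\beta_1\|m_{t-1}\|^2+a\|g_t\|^2. \tag{5}$$
Induction gives $b\|m_t\|^2\le a\nu_t$. For (4), use $s_t\ge\beta_2^{(t-j)/2}s_j$, $\beta_1/\sqrt{\beta_2}\le\sqrt{\beta_1}$ and $a/(1-\sqrt{\beta_1})\le2$. ∎

**Lemma 2.** *Let $U_t$ be bounded and $\mathcal F_t$-measurable for $t\le T$, and let $U_{T+1}=0$. Then*
$$a\,\mathbb S[\langle U_t,G_t\rangle]=\mathbb S[\langle U_t-\beta_1U_{t+1},m_t\rangle].$$

*Proof.* Replace $G_t$ by $g_t$ using unbiasedness, substitute $ag_t=m_t-\beta_1m_{t-1}$, and sum by parts. ∎

**Lemma 3.** *Let $u>0$ and $\vartheta\ge0$. The map $P\mapsto P/(u+\vartheta\|P\|)$ is $1/u$-Lipschitz. For $p,p'\ge0$,*
$$\frac{p'^2}{u+\vartheta p'}-\frac{p^2}{u+\vartheta p}\le\frac{2p'|p'-p|}{u+\vartheta p'}.$$

*Proof.* The Jacobian of the map is symmetric, with eigenvalues $1/(u+\vartheta\|P\|)$ and $u/(u+\vartheta\|P\|)^2$. The function $p^2/(u+\vartheta p)$ is convex, and its derivative lies in $[0,2p/(u+\vartheta p)]$. ∎

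## B Proof for Adam with large momentum

**Theorem 4 (Theorem 1, restated).** *Let Assumptions 1 and 2 hold and let $c=10^{-12}$. Take any $\sigma>0$ with $\sigma\ge\sigma_0$, and put $\bar L=L_1+\sigma_1L_0/\sigma$. Run Algorithm 1 with $\beta_1=1-a$, $\beta_2=1-a^2$ and $\nu_0=\sigma^2$, where*
$$0<a\le\frac c{\sigma_1^2},\qquad\eta\le\min\left\{\frac{a\sigma}{L_0},\frac{c\sqrt a}{\sigma_1^4\bar L}\right\}.$$
*Then for every $T\ge1/a$,*
$$\frac1T\sum_{t=1}^T\mathbb E\|G_t\|\le10^4\left(\frac{\Delta}{\eta\sqrt a\,T}+\sqrt a\,\sigma\right).$$

Theorem 1 follows by taking $\sigma=\sigma_0+\sigma_1\varepsilon$, $a=c\varepsilon^2/\sigma^2$ and the largest permitted $\eta$. Indeed, (1) then holds for $T\ge\max\{1/a,\ 2\cdot10^4\Delta/(\eta\sqrt a\,\varepsilon)\}$, which has the order in (2).

### B.1 Setup

Let $\kappa=\eta\bar L/\sqrt a\le c/\sigma_1^4$. Lemma 1 gives $\rho_t\le a^{-1/2}$, so each step has length $\eta\rho_t\le\kappa/\bar L\le1/L_1$. Hence
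$$\|G_{t+1}-G_t\|\le\eta\rho_t\big(L_0+L_1\min\{\|G_t\|,\|G_{t+1}\|\}\big). \tag{6}$$
For fixed $T$, the $G_t$ are therefore bounded and the $g_t$ are square integrable. Also $s_t\ge\beta_2^{T/2}\sigma$. Thus all expectations below are finite.

Define
$$r_t=\sqrt{\beta_2}\,s_{t-1},\qquad\delta_t=1-\frac{r_t}{s_t}\in[0,1),\qquad K_t=\frac{\|m_t\|^2}{s_t}=s_t\rho_t^2.$$
Since $a^2\|g_t\|^2/\nu_t=\delta_t(2-\delta_t)$, we have
$$\delta_t\le a^2\|g_t\|^2/\nu_t\le2\delta_t. \tag{7}$$

The total dissipation of kinetic energy, including its terminal value, is
$$\mathcal E=\mathbb S[K_{t-1}]+\frac1a\mathbb S[\delta_tK_{t-1}]+\frac1a\mathbb EK_T.$$
Note that $\mathbb S[K_t]\le\mathcal E$. The errors due to noise, bias and curvature are measured by
$$Z=\sigma T+\mathbb S\Big[\frac{\|g_t\|^2}{s_t}\Big],\qquad B=\mathbb S[\rho_{t-1}\delta_t\|g_t\|],\qquad W=\mathbb S[\rho_{t-1}^2\|G_t\|].$$
Finally, put
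$$Y=\mathcal E+B+aZ,\qquad M=\frac\Delta\eta+a\sigma T.$$
We will show that $Y=\mathcal O(M)$ and then deduce the theorem.

### B.2 The energy inequality

The first lemma uses the standard logarithmic summation argument (see Défossez et al., 2022).

**Lemma 4.** *We have $\mathbb S[s_t]\le2Z$, $\mathbb Es_T\le aZ$, and*
$$\mathbb S\Big[\frac{\|g_t\|^2}{\nu_t}\Big]\le\frac{2Z}\sigma,\qquad\mathbb S[\delta_t]\le\frac{2a^2Z}\sigma,\qquad\mathbb S[\rho_t^2]\le\frac{4Z}\sigma.$$

*Proof.* By (7), $s_t-r_t\le a^2\|g_t\|^2/s_t$. Hence
$$s_t\le\sigma+a^2\sum_{j\le t}\beta_2^{(t-j)/2}\frac{\|g_j\|^2}{s_j}. \tag{8}$$
The first two claims follow from $1-\sqrt{\beta_2}\ge a^2/2$ and $aT\ge1$.

Next, $1-x\le\log(1/x)$ gives $a^2\|g_t\|^2/\nu_t\le\log(\nu_t/(\beta_2\nu_{t-1}))$. Summing,
$$a^2\sum_{t=1}^T\frac{\|g_t\|^2}{\nu_t}\le2\log\frac{s_T}\sigma+2a^2T\le\frac{2(s_T-\sigma)}\sigma+2a^2T.$$
With (8), this proves the third claim. The fourth then follows from (7).

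Finally, (5) and $\beta_1/\beta_2=1/(1+a)$ give $\rho_t^2\le\rho_{t-1}^2/(1+a)+a\|g_t\|^2/\nu_t$. Summing yields $\mathbb S[\rho_t^2]\le(1+a)\,\mathbb S[\|g_t\|^2/\nu_t]$. ∎

**Lemma 5.** $\sqrt a\,W\le\mathcal E+B$.

*Proof.* By (7),
$$\|g_t\|=\delta_t\|g_t\|+r_t\frac{\|g_t\|}{s_t}\le\delta_t\|g_t\|+\frac{s_{t-1}\sqrt{2\delta_t}}a.$$
Multiply by $\sqrt a\rho_{t-1}^2$. Using $\sqrt a\rho_{t-1}\le1$ and $\sqrt{2x}\le1+x$, we get
$$\sqrt a\rho_{t-1}^2\|g_t\|\le\rho_{t-1}\delta_t\|g_t\|+K_{t-1}(1+\delta_t/a).$$
Now sum, and use $\|G_t\|\le\mathbb E_t\|g_t\|$. ∎

**Lemma 6.** $\mathcal E\le8M+20aZ+9B$.

*Proof.* Let $\omega=\beta_1/\sqrt{\beta_2}\le1$. Expanding $\|m_t\|^2$ and using $1/s_t=(1-\delta_t)/r_t$ gives the identity
$$K_t=(1-\delta_t)\big(\omega\beta_1K_{t-1}+2a\omega\langle d_{t-1},g_t\rangle\big)+a^2\frac{\|g_t\|^2}{s_t}.$$
Here $1/2\le\omega\beta_1\le1-a$ and $K_0=0$. Sum over $t$, take expectations and divide by $a$:
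$$\tfrac12\mathcal E\le2\omega\,\mathbb S[\langle d_{t-1},G_t\rangle]+2B+aZ.$$
For $t\ge2$, apply (3) with $w=w_t$ and $w'=w_{t-1}=w_t+\eta d_{t-1}$. Since $d_0=0$, telescoping gives
$$\mathbb S[\langle d_{t-1},G_t\rangle]\le\frac\Delta\eta+\frac{\eta L_0}2\mathbb S[\rho_{t-1}^2]+\frac{\eta L_1}2W\le M+2aZ+\frac\kappa2(\mathcal E+B).$$
The last step uses $\eta L_0\le a\sigma$ and Lemmas 4 and 5. Combine the two displays and use $\kappa\le1/4$. ∎

### B.3 Controlling the large gradients

Let $\Gamma=\sigma/\sigma_1$, so that $\bar L=L_1+L_0/\Gamma$. Let $P_t$ be $G_t$ minus its projection onto the ball of radius $\Gamma$ centered at the origin. It is a $1$-Lipschitz function of $G_t$, and its norm is $p_t=(\|G_t\|-\Gamma)_+$. By Assumption 2,
$$V_t:=(\mathbb E_t\|g_t\|^2)^{1/2}\le2\sigma+\sigma_1p_t. \tag{9}$$
Define
$$h_t=s_{t-1}+a\sigma+a^{3/2}p_t,\qquad A=a\,\mathbb S\Big[\frac{p_t\|G_t\|}{h_t}\Big].$$
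Then $h_t$ is $\mathcal F_t$-measurable and $\mathbb S[p_t^2/h_t]\le A/a$.

**Lemma 7.** $B\le6aZ+\sqrt{2\sigma_1^2AY}$ and $aZ\le20M+48\sigma_1^2A$.

*Proof.* Since $\delta_t^2\le\delta_t$, we have $\mathbb E_t[\delta_t\|g_t\|]\le V_t\sqrt{\mathbb E_t\delta_t}$. By (9) and Cauchy–Schwarz,
$$B\le2\sigma\sqrt{\mathbb S[\rho_{t-1}^2]\,\mathbb S[\delta_t]}+\sigma_1\sqrt{(A/a)\,\mathbb S[\delta_t\rho_{t-1}^2h_t]}.$$
The first term is at most $6aZ$ by Lemma 4. For the second, Lemmas 4 and 5 give
$$\mathbb S[\delta_t\rho_{t-1}^2h_t]\le a\mathcal E+\sigma\,\mathbb S[\delta_t]+a^{3/2}W\le2aY.$$
This proves the first claim.

For the second claim, split the times according to $p_t$. If $p_t\le\Gamma$, then $V_t\le3\sigma$, and we use
$$\frac{\|g_t\|^2}{s_t}\le\frac{\|g_t\|^2}\sigma+\frac\sigma4\frac{\|g_t\|^2}{\nu_t}.$$
By Lemma 4, these times contribute at most $9\sigma T+Z/2$ to $\mathbb S[\|g_t\|^2/s_t]$.

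If $p_t>\Gamma$, then $V_t\le3\sigma_1p_t$ and $h_t\le s_{t-1}+2a\sigma_1p_t$. Since $s_t\ge\max\{s_{t-1}/2,\ a\|g_t\|\}$,
$$h_t\,\mathbb E_t\frac{\|g_t\|^2}{s_t}\le2V_t^2+2\sigma_1p_tV_t\le24\sigma_1^2p_t^2.$$
Altogether $Z\le10\sigma T+Z/2+24\sigma_1^2A/a$, which gives the claim. ∎

It remains to show that $A$ is small. Let $H=M+Y+\sigma_1^2A$.

**Lemma 8.** $\sigma_1^2A\le11\sqrt c\,H$.

*Proof.* Put $h_t^+=s_t+a\sigma+a^{3/2}p_t$ and $\tilde\delta_t=(s_t-r_t)/h_t^+$. Then $h_t^+\ge\beta_1h_t\ge h_t/2$ and $0\le\tilde\delta_t\le\delta_t$. Define
$$A'=a\,\mathbb S\Big[\frac{\tilde\delta_tp_t^2}{h_t}\Big]+a\,\mathbb E\frac{p_T^2}{h_T^+}.$$

**Bounding $A'$.** We adapt the telescoping of $\|G_t\|^2/\sqrt{\nu_{t-1}}$ from Wang et al. (2023, 2024). Since $(s_{t-1}-r_t)/h_t^+\le\beta_2^{-1/2}-1\le a^2$,
$$\frac{\tilde\delta_t}{h_t}\le\frac1{h_t}-\frac1{h_t^+}+\frac{a^2}{h_t}.$$
If $p_{t+1}>0$, then $\|G_{t+1}\|>\Gamma$, and (6) gives $|p_{t+1}-p_t|\le\kappa\|G_{t+1}\|$. So in all cases Lemma 3, with $u=s_t+a\sigma$ and $\vartheta=a^{3/2}$, gives
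$$\frac{p_{t+1}^2}{h_{t+1}}-\frac{p_t^2}{h_t^+}\le2\kappa\frac{p_{t+1}\|G_{t+1}\|}{h_{t+1}}.$$
Summing, $A'\le ap_1^2/h_1+(2\kappa+a^2)A$.

If $p_1>0$, apply (3) to a step of length $1/\bar L$ from $w_1$ along $-G_1$. This gives $\|G_1\|\le2\bar L\Delta$. Hence $ap_1^2/h_1\le p_1/\sqrt a\le2\kappa\Delta/\eta$. Therefore
$$\sigma_1^4A'\le2cM+3c\,\sigma_1^2A\le3cH. \tag{10}$$

**Bounding $A$.** Apply Lemma 2 with $U_t=P_t/h_t$. Its left side equals $A$. Decompose
$$U_t-\beta_1U_{t+1}=P_t\Big(\frac1{h_t}-\frac{\beta_1}{h_t^+}\Big)+\beta_1\Big(\frac{P_t}{h_t^+}-U_{t+1}\Big),$$
and note that
$$0\le\frac1{h_t}-\frac{\beta_1}{h_t^+}=\frac{s_t-s_{t-1}+ah_t}{h_th_t^+}\le\frac{\tilde\delta_t}{h_t}+\frac a{h_t^+}.$$
Using $\|m_t\|\le\|m_{t-1}\|+a\|g_t\|$ in the term with $\tilde\delta_t$, we obtain $A\le I_1+I_2+I_3+I_4$, where
$$I_1=a\,\mathbb S\Big[\frac{p_t\|m_t\|}{h_t^+}\Big],\qquad I_2=\mathbb S\Big[\frac{p_t\tilde\delta_t\|m_{t-1}\|}{h_t}\Big]+\mathbb E\frac{p_T\|m_T\|}{h_T^+},$$
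$$I_3=a\,\mathbb S\Big[\frac{p_t\tilde\delta_t\|g_t\|}{h_t}\Big],\qquad I_4=\mathbb E\sum_{t<T}\Big\|\frac{P_t}{h_t^+}-\frac{P_{t+1}}{h_{t+1}}\Big\|\,\|m_t\|.$$

Cauchy–Schwarz gives $I_1\le\sqrt{2aA\mathcal E}$ and $I_2\le\sqrt{A'\mathcal E}$.

For $I_3$, use $\mathbb E_t[\tilde\delta_t\|g_t\|]\le V_t(\mathbb E_t\tilde\delta_t)^{1/2}$, followed by (9), $h_t\ge a\sigma$ and Lemma 4:
$$I_3\le2a\sigma\sqrt{\frac Aa\cdot\frac{\mathbb S[\delta_t]}{a\sigma}}+\sigma_1\sqrt{AA'}\le3\sqrt{aAY}+\sigma_1\sqrt{AA'}.$$

For $I_4$, we claim that $\|P_{t+1}-P_t\|\le2\eta\bar L\rho_t\|G_{t+1}\|$. If $\|G_{t+1}\|\ge\Gamma/2$, this follows from (6). Otherwise (6) gives $\|G_t\|\le\Gamma/2+\kappa\Gamma\le\Gamma$, so $P_t=P_{t+1}=0$. Lemmas 3 and 5 now give
$$I_4\le\mathbb E\sum_{t<T}\rho_t\|P_{t+1}-P_t\|\le2\eta\bar LW\le2\kappa Y.$$

Add the four bounds, multiply by $\sigma_1^2$, and use (10):
$$\sigma_1^2A\le5\sqrt{\sigma_1^2a\cdot\sigma_1^2A\cdot Y}+\sqrt{\sigma_1^4A'}\Big(\sqrt Y+\sqrt{\sigma_1^2A}\Big)+2\sigma_1^2\kappa Y\le(5\sqrt c+2\sqrt{3c}+2c)H.$$
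The last coefficient is at most $11\sqrt c$. ∎

### B.4 Proof of Theorem 4

Lemmas 6 and 7 give
$$Y\le8M+81aZ+10\sqrt{2\sigma_1^2AY}\le1628M+3888\,\sigma_1^2A+10\sqrt{2\sigma_1^2AY}.$$
By Lemma 8, $\sigma_1^2A\le1.1\cdot10^{-5}H$. Hence $H\le1629M+0.1H$, and so $Y\le2000M$.

Let $\varepsilon_0=\sqrt a\,\sigma$ and apply Lemma 2 with $U_t=G_t/(\varepsilon_0+\|G_t\|)$. We have $\|U_t\|\le1$ and $\langle U_t,G_t\rangle\ge\|G_t\|-\varepsilon_0$. For $t<T$, (6) gives
$$\|U_{t+1}-U_t\|\le\frac{2\|G_{t+1}-G_t\|}{\varepsilon_0+\|G_t\|}\le2\eta\rho_t\max\{L_0/\varepsilon_0,\ L_1\}\le2\sqrt a\rho_t.$$
Consequently,
$$a\,\mathbb S[\|G_t\|]\le a\varepsilon_0T+a\,\mathbb S[\|m_t\|]+2\sqrt a\,\mathbb S[K_t]+\mathbb E\|m_T\|.$$
Since $\|m_t\|=\sqrt{K_ts_t}$, Cauchy–Schwarz and Lemma 4 give
$$\mathbb S[\|m_t\|]\le\sqrt{2\mathcal EZ}\le Y/\sqrt a,\qquad\mathbb E\|m_T\|\le\sqrt{a\mathcal E\cdot aZ}\le\sqrt a\,Y.$$
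Therefore
$$\mathbb S[\|G_t\|]\le\sqrt a\,\sigma T+\frac{4Y}{\sqrt a}\le\frac{8000\Delta}{\eta\sqrt a}+8001\sqrt a\,\sigma T.$$
Dividing by $T$ proves the theorem. ∎

## C Proof for Adam with small momentum

**Theorem 5 (Theorem 2, restated).** *There is an absolute constant $\ell_0$ such that the following holds. Let $\sigma_1=1$ and $\ell=\log(L_1\Delta/\varepsilon)$, and suppose that*
$$\ell\ge\ell_0,\qquad L_1\Delta\ge\sigma_0,\qquad\ell^4\varepsilon\le\min\{\sigma_0,\ L_0/L_1\}.$$
*Fix $T$ and hyperparameters of Algorithm 1 with $\beta_1\le\beta_2$ and*
$$1-\beta_1\ge\ell^8\sqrt{L_1\Delta/\sigma_0}\;\varepsilon^2/\sigma_0^2.$$
*If (1) holds for every objective on $\mathbb R^2$ and every oracle satisfying Assumptions 1 and 2, then*
$$T\ge\ell^{-17}\,\frac{L_1\sigma_0^3\Delta}{\varepsilon^4}.$$

Throughout the proof, $\ell$ is larger than a sufficiently large absolute constant.

### C.1 Setup

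Replace $f(w)$ by $(L_1/\sigma_0)f(w/L_1)$, $g_t$ by $g_t/\sigma_0$, and $(\eta,\nu_0)$ by $(L_1\eta,\nu_0/\sigma_0^2)$. This reduces the theorem to the case $L_1=\sigma_0=1$ and leaves $\ell$ unchanged.

Put $\mu=\ell^3\varepsilon$, and suppose for a contradiction that the conclusion fails. Then
$$1\le\Delta\le e^\ell,\qquad e^{-\ell}\le\varepsilon\le\mu\le\frac{\min\{1,L_0\}}\ell,\qquad a\ge\ell^2\mu^2\sqrt\Delta\ge e^{-2\ell}, \tag{11}$$
$$T<\ell^{-5}\Delta/\mu^4\le e^{4\ell}. \tag{12}$$

**Objectives.** All objectives have the form $f(x,y)=\varphi(x)$, and the algorithm starts at the origin. We write $x_t,g_t^x,m_t^x$ for the first coordinates of $w_t,g_t,m_t$.

In each instance, $\varphi'$ is continuous and piecewise $C^1$, with $|\varphi''|\le\mu+|\varphi'|/2$. Since $2\mu\le L_0$, Grönwall's inequality gives
$$|\varphi'(x')-\varphi'(x)|\le(L_0+|\varphi'(x)|)(e^{|x'-x|/2}-1).$$
This implies the smoothness condition in Assumption 1.

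The *ramp of slope* $\varsigma\le\mu$ has $\varphi'=-\varsigma$ on $(-\infty,\Delta/(2\varsigma)]$. Its derivative then rises linearly to zero over a unit interval and stays zero. Its initial gap is at most $\Delta$.

**Oracles.** Every oracle depends only on the current point and fresh randomness, and has variance at most one. Two of them recur:

- The *transverse oracle* returns $(\varphi'(x),\pm1)$, with a uniform sign.
- The *kick of size* $J\ge1$ is used at a stationary point. It returns each of $(\pm J,0)$ with probability $1/(2J^2)$, and zero otherwise.

From $1-\beta_2^i\ge bi/(1+bi)$ we also have
$$\sum_{i=1}^k(1-\beta_2^i)^{-1/2}\le k+2\sqrt{k/b}. \tag{13}$$

**A working horizon.** Take the ramp of slope $\varsigma=4\varepsilon$. Let the oracle return $\nabla f/\varsigma^2$ with probability $\varsigma^2$, and zero otherwise. If $T\le1/(2\varsigma^2)$, the iterate never moves with probability at least $1/2$, which violates (1). Hence $T>1/(32\varepsilon^2)$.

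Let $n=8\lfloor T/(8\ell^2)\rfloor$ if $bT\le\ell^2$, and let $n=8\lfloor T/8\rfloor$ otherwise. Then $T/(2\ell^2)\le n\le T$ and $n\ge\mu^{-2}$. Moreover, one of two cases holds:
$$\text{Case I: } bn\le1,\qquad\qquad\text{Case II: } bn\ge\ell^2/2.$$

Call an admissible instance a *trap* if, with probability at least $1/32$, at least $n/8$ of the points $w_1,\dots,w_n$ have gradient norm at least $\mu$. On a trap, the left side of (1) is at least $\mu/(512\ell^2)>\varepsilon$. So no trap exists.

### C.2 First bounds on the hyperparameters

Take the ramp of slope $\mu$ with the transverse oracle. The sequence $x_t$ is deterministic, $|m_t^x|\le\mu$, and $\nu_t\ge\beta_2^t\nu_0+1-\beta_2^t$. Since this is not a trap, the iterate passes $\Delta/(2\mu)$ within $n/4$ steps. Thus
$$\Delta\le2\eta\mu^2\sum_{t\le n/4}(\beta_2^t\nu_0+1-\beta_2^t)^{-1/2}. \tag{14}$$
In particular, $\beta_2^{n/4}\nu_0\le\eta^2n^2$.

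Next let $\varphi'(x)=\mu(e^{x/2}-1)$ for $x\ge0$ and $\varphi'(x)=0$ for $x\le0$. At $x=0$ use a kick with $J^2=n+\eta^2n^2/b$, and elsewhere use exact gradients.

With probability at least $n/(16J^2)$, the first nonzero response is $(-J,0)$ and occurs at a time $\tau\in(n/4,n/2]$. On this event $\nu_\tau\le2bJ^2$, so $x_{\tau+1}\ge z:=\eta a/\sqrt{2b}$. Now (1), (11) and (12) imply
$$e^{z/2}-1\le16TJ^2/n=16T(1+2z^2n/a^2)\le32e^{12\ell}(1+z^2).$$
Hence $z\le30\ell$. It follows that
$$\eta/\sqrt b\le e^{3\ell},\qquad\beta_2^{n/4}\nu_0\le e^{14\ell}. \tag{15}$$
In Case II, (13)–(15) further give
$$\beta_2^{3n/8}\nu_0\le e^{14\ell-\ell^2/16}\le\varepsilon^4,\qquad\Delta\le\eta\mu^2n. \tag{16}$$

### C.3 A short memory drives the iterate uphill

**Lemma 9.** *In Case II, $b\le\ell^4\mu^4$.*

*Proof.* Suppose that $b>\ell^4\mu^4$. Set
$$\gamma=\ell\mu^2,\qquad q=4\gamma^2,\qquad k=\lceil10\ell/b\rceil,\qquad X=\eta n/100,\qquad X'=\gamma X/\mu.$$
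Then $\varepsilon^2\le\gamma\le\mu$, $q\le4b/\ell^2$ and $k\le11\ell/b\le n/8$. By (16), $X\ge2$.

Let $\varphi'$ interpolate linearly between the following values, and vanish outside their range:

| $x$ | $-1$ | $0$ | $X$ | $X+2$ | $X+3$ | $X+3+X'$ | $X+4+X'$ |
|---|---|---|---|---|---|---|---|
| $\varphi'(x)$ | $0$ | $\gamma$ | $\gamma$ | $-\gamma$ | $-\mu$ | $-\mu$ | $0$ |

Since $\gamma X=\mu X'$, the initial gap is at most $2\mu\le\Delta$.

Let $\xi_t$ be independent Bernoulli variables with mean $q$. For $x<X+2$, the oracle returns
$$\big(-\gamma+\xi_t(\varphi'(x)+\gamma)/q,\ 0\big).$$
This is unbiased, has variance at most one, and has norm at most $1/\gamma$. The oracle is exact on $[X+2,X+3)$ and transverse on $[X+3,\infty)$. We work on the event $\sum_{t\le n}\xi_t\le2qn$, which has probability at least $1/2$ by Markov's inequality.

**The ascent.** Suppose that $x_t<X+2$ for all $t\le n/2$. At least $n/8-2qnk\ge n/10$ of the times $t\in(3n/8,n/2]$ satisfy $\xi_{t-k+1}=\dots=\xi_t=0$. At each such time, (16) gives
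$$\nu_t\le\varepsilon^4+\gamma^2+e^{-10\ell}/\gamma^2\le3\gamma^2.$$

Split $m_t^x$ into the contributions of the responses with $\xi_j=0$ and with $\xi_j=1$. The first part is never positive. At each of the times above it is at most $-\gamma/2$, so it moves the iterate right by at least $\eta/4$.

By (4) and $\|g_j\|/s_j\le b^{-1/2}$, the second part causes a total displacement of at most $4\eta qn/\sqrt b\le16\eta n/\ell^2$. Hence
$$x_{n/2+1}\ge\eta n\,(1/40-16/\ell^2)\ge2X\ge X+2.$$

Thus the iterate enters $[X+2,\infty)$ by time $n/2+1$. It enters with $m^x<0$, and all responses there have $g^x\le0$. So $x_t$ is nondecreasing from then on.

**The summit.** Suppose that $x_{3n/4+1}<X+3$. For each $t\in(5n/8,3n/4]$, the last $k$ responses have first coordinate in $[-\mu,-\gamma]$ and second coordinate zero. Hence $m_t^x\le-\gamma/2$ and $\nu_t\le3\mu^2$. By (16), these steps cover a distance of at least
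$$\frac n8\cdot\frac{\eta\gamma}{4\mu}=\frac{\ell\eta\mu n}{32}\ge1,$$
which is impossible. So the iterate enters $[X+3,\infty)$ by time $3n/4+1$.

**The descent.** The entering step has length at most $\eta/\sqrt b$ by Lemma 1. We always have $m_t^x\ge-\mu$, and after $i$ transverse responses we have $\nu_t\ge1-\beta_2^i$. By (13) and $b^{-1/2}\le\sqrt n\le\mu n$,
$$x_n-(X+3)\le\eta/\sqrt b+\eta\mu\big(n+2\sqrt{n/b}\big)\le4\eta\mu n\le X'.$$
The points $w_{3n/4+1},\dots,w_n$ therefore all have gradient norm $\mu$. The instance is a trap, which is a contradiction. ∎

Put $\theta=\max\{1,bn\}$. In both cases, Lemma 9 and (12) give
$$\theta\le\max\{1,\ \ell^4\mu^4n\}\le\Delta. \tag{17}$$

### C.4 One kick carries the iterate up a cliff

Define
$$u=\sqrt{\beta_2^{n/2}\nu_0+bn},\qquad D=\eta\sqrt n/u.$$
We claim that
$$\Delta\le3\mu^2D\sqrt{n\theta},\qquad\beta_2^n\nu_0+\min\{1,bn\}\ge\frac{u^2}{2\theta}. \tag{18}$$
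In Case I, $\beta_2^t\nu_0+1-\beta_2^t\ge u^2t/(2n)$ for $t\le n/4$, so (14) gives the first inequality. The second follows from $\beta_2^{n/2}\ge1/2$. In Case II, (16) gives $u^2\le2\theta$ and $\Delta\le\mu^2Du\sqrt n$, and both inequalities follow.

If $D\le\ell^2$, then (17) and (18) imply $n\ge\Delta/(9\ell^4\mu^4)$, contrary to (12). Hence $D>\ell^2$. Also $D\le\eta/\sqrt b\le e^{3\ell}$ by (15). We use these facts to build a trap.

**The instance.** Set
$$\Lambda=6\mu D\sqrt{n\theta},\qquad R=2\log(1+\Lambda).$$
By (18), $\Lambda\ge2/\mu\ge2\ell$. By (11), (12) and (17), $\Lambda\le6e^{11\ell/2}$. Thus $1\le R\le\min\{\Lambda,12\ell\}$.

Let $\varphi'=0$ on $(-\infty,0]$, and let
$$\varphi'(x)=\mu\big(e^{\min\{x,\,2R-x\}/2}-1\big)\qquad\text{for }0\le x\le2R.$$
Beyond $2R$, let $\varphi'$ fall linearly to $-\mu$ over a unit interval and equal $-\mu$ on $[2R+1,\,2R+1+\Lambda]$. It then returns linearly to zero over a unit interval and stays zero.

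We have $|\varphi'|\le\mu\Lambda$. The function rises by $2\mu(2\Lambda-R)\ge2\mu\Lambda$ and then falls by $\mu(\Lambda+1)$, so its initial gap is zero.

Use a kick of size $\sqrt n$ at $x=0$ and the transverse oracle elsewhere. With probability at least $\frac n4\cdot\frac1{2n}\cdot\frac14=\frac1{32}$, the first nonzero response is $(-\sqrt n,0)$ and occurs at a time $\tau\in(n/2,3n/4]$. We work on this event.

**The ascent.** Let $v=aD/4$ and $k=\lfloor3R/v\rfloor$. Then $ak\le12R/D\le1/4$. The lower bound on $a$ in (11), together with $n\ge\mu^{-2}$ and (17), gives
$$k\le\frac1{4a}\le\frac n8,\qquad k\mu\Lambda\le\frac{72R\mu^2\sqrt\theta}a\sqrt n\le\frac{\sqrt n}4.$$

We show by induction that each step $t=\tau,\dots,\tau+k$ moves right by at least $v$. If the earlier ones do, then all responses after time $\tau$ up to time $t$ are transverse. Hence
$$m_t^x\le-a\sqrt n\,(1-ak)+ak\mu\Lambda\le-\frac{a\sqrt n}2,\qquad\nu_t\le u^2+bk(1+\mu^2\Lambda^2)\le2u^2.$$
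The step is therefore at least $\eta a\sqrt n/(2\sqrt2\,u)\ge v$, as claimed.

It follows that $x_{\tau+k+1}>3R\ge2R+1$. From then on $x_t$ is nondecreasing, because $m_{\tau+k}^x<0$ and $\varphi'\le0$ on $[2R,\infty)$.

**The descent.** For $\tau\le t\le n$, (18) gives
$$\nu_t\ge\beta_2^t\nu_0+\beta_2^{t-\tau}bn+1-\beta_2^{t-\tau}\ge\beta_2^n\nu_0+\min\{1,bn\}\ge\frac{u^2}{2\theta}.$$
The negative parts of $g_1^x,\dots,g_n^x$ vanish before time $\tau$ and sum to at most $\sqrt n+\mu n\le2\mu n$. Applying (4) to them yields
$$x_n\le\frac{4\eta\mu n\sqrt{2\theta}}u=4\sqrt2\,\mu D\sqrt{n\theta}\le\Lambda.$$
So the points $w_{\tau+k+1},\dots,w_n$ all have gradient norm $\mu$, and there are at least $n/8$ of them. The instance is a trap. This contradiction proves Theorem 5. ∎

## D Proof for Section 5

*Proof of Theorem 3.* **Upper bound.** One oracle call has conditional variance at most $\sigma_0^2+(\sigma_1^2-1)\|G_t\|^2$. The average of $k=\lceil\sigma_1^2\rceil$ independent calls therefore satisfies Assumption 2 with parameters $(\sigma_0/\sqrt k,\sqrt2)$. By Theorem 1, (1) holds with
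$$T=\mathcal O\left(\Big(1+\frac{\sigma_0^2}{k\varepsilon^2}\Big)\Big(1+\frac{L_0\Delta}{\varepsilon^2}+\frac{L_1\Delta}\varepsilon\Big)\right).$$
In the stated range of $\varepsilon$, we have $L_0\Delta/\varepsilon^2+L_1\Delta/\varepsilon=\Omega(1)$. Hence $kT=\mathcal O(N^*)$.

**Lower bound.** Apply Proposition 1 with $s^2=\sigma_0^2+(\sigma_1^2-1)\varepsilon^2$, treating the algorithm's output as a final query. Modify the oracle so that it returns the exact gradient wherever $\|\nabla f\|<\varepsilon$. The modified oracle satisfies Assumption 2.

Run the algorithm with both oracles on the same randomness. The two runs make the same queries up to and including the first one with gradient norm below $\varepsilon$. So with probability at least $1/2$, the first $\Omega(N^*)$ queries to the modified oracle all have gradient norm at least $4\varepsilon$. Each of these queries therefore has expected gradient norm at least $2\varepsilon$. ∎
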